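# The Early-Time Simplicity of Neural Networks Breaks Down When the Width Matches the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide two-layer networks on high-dimensional inputs behave like a linear model in the first phase of gradient descent. We ask at which widths this phase is linear when both layers are trained, and find that the answer is not monotone in the width $m$. Let $d$ be the input dimension and $\alpha>0$ a small constant. We prove that the linear model is accurate as soon as $m/d\to\infty$, and that this threshold is exact. The previous guarantee needed $m\gtrsim d^{2+\alpha}$. When $m$ is proportional to $d$, the network acquires a nonlinear component of constant size, even if the labels are linear, and then removes it. For isotropic inputs we compute the limiting squared norm of this component, which peaks at order $\min\{m/d,d/m\}$. When $d^\alpha\le m=o(d)$, the network is again linear, but it learns along a logistic curve and sooner than a wide network. Our main tool is an equivalence that holds outside the kernel regime: the network trains like a two-layer *linear* network with a quadratic penalty on its output weights, and the value of the penalty measures its nonlinearity.

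## 1 Introduction

A common explanation for the generalization of large networks is that gradient descent visits simple functions before complicated ones. Nakkiran et al. (2019) gave experimental evidence that the first functions visited are close to linear. Hu, Xiao, Adlam and Pennington (2020) proved such a statement for two-layer networks with a symmetric initialization. With both layers trained, their theorem compares the network with an explicit linear model, provided that $m\gtrsim d^{2+\alpha}$.

This leaves open what role the width plays. A smaller network has less capacity, so one might expect it to be at least as simple. On the other hand, linearity comes from averaging over neurons, so one might expect it to fail below some width. This paper asks:

> *With both layers trained, at which widths does a network begin by learning a linear function?*

Neither expectation is right. For isotropic inputs, the usual activations, and learning rate $\eta$, we prove the following.

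| Width | Function learned | Dynamics | Time $\eta t$ to reach the linear fit |
|---|---|---|---|
| $m/d\to\infty$ | linear | the linear model of Hu et al. | of order $d$ |
| $m/d\to\gamma\in(0,\infty)$ | **first nonlinear, then linear** | a penalized linear network | of order $d$ |
| $d^\alpha\le m=o(d)$ | linear | a logistic curve | of order $\sqrt{md}\log(d/m)$ |

In the middle regime, the distance from the network to the linear functions rises and then falls, so complexity in this sense does not increase monotonically during training. The error at a fixed training time also has a peak as a function of the width. Unlike the peak of double descent, its location does not depend on the sample size.

The mechanism is that the second layer can build a linear function only by combining nonlinear neurons. Their nonlinear parts are almost orthogonal to each other and to the labels, so they enter the loss as a quadratic penalty. A wide network spreads the work over so many neurons that the penalty is negligible. In a narrow network the initial neurons barely correlate with the target and are not combined in this way. At $m\asymp d$ neither effect applies. In that regime the output weights also move by a constant fraction of their norm, so we cannot linearize in the parameters.

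**Related work.** The closest result is Theorem D.1 of Hu et al. (2020). We use their setting and one of their kernel estimates, which builds on El Karoui (2010). General guarantees for the kernel regime (Jacot et al., 2018; Chizat et al., 2019) do not reach our widths. The bound of Boix-Adserà and Littwin (2023), which is tight among general models, is of order $\eta t/\sqrt m$ for two-layer networks. At $\eta t\asymp d$ it needs $m\gg d^2$.

Treating the nonlinear part of a random feature as noise, and hence as a ridge penalty, is the idea of Gaussian equivalence (Mei and Montanari, 2022; Hu and Lu, 2023). Related results hold for linearized networks (Ghorbani et al., 2021; Adlam and Pennington, 2020). In all of these the features are frozen. At proportional width, Ba et al. (2022) and Moniri and Hassani (2026) analyze one or two large first-layer steps, and Wang et al. (2023) prove spectral invariance under first-layer training. We follow both layers through the whole early phase.

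For jointly trained layers, Berthier et al. (2024) and Gerbelot and Mourrat (2026) study time scales in the mean-field scaling. Montanari and Urbani (2025) use dynamical mean-field theory, sending $d\to\infty$ before $m\to\infty$. Logistic learning curves, conserved quantities and hyperbolic coordinates are familiar for linear networks (Saxe et al., 2014; Du et al., 2018; Kunin et al., 2024), and we borrow all three. Our measure of nonlinearity is an unnormalized variant of the nonaffine fraction of Lesser et al. (2026).

**Paper organization.** Section 2 fixes notation. Section 3 states the equivalence and its consequence for wide networks. Section 4 treats proportional and small widths, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, ${}^*$ for adjoints and $D$ for derivatives. Given inputs $x_1,\dots,x_n$, we identify a function with its values on them. These form a Euclidean space $\mathcal H$ with inner product $\langle F,G\rangle_n=\frac1n\sum_iF(x_i)G(x_i)$ and norm $\|\cdot\|_n$.

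Limits are taken as $d\to\infty$. "With high probability" means with probability at least $1-\delta$ for large $d$, where $\delta>0$ is any fixed number. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\delta$ and on the constants in our assumptions. The symbol $\tilde O$ also hides powers of $\log d$.

**Recap of the decomposition of an activation.** For an activation $\phi$ and $g\sim\mathcal N(0,1)$, put
$$\vartheta=\mathbb E\phi(g),\qquad \zeta=\mathbb E\phi'(g),\qquad \mu=\mathbb E[g\phi'(g)],\qquad \sigma^2=\mathbb E\phi(g)^2-\vartheta^2-\zeta^2 .$$
The best affine approximation of $\phi(g)$ is $\vartheta+\zeta g$, and its squared error is $\sigma^2$. We also need the norm-dependent feature $q(x)=\mathbb E\phi(g\|x\|/\sqrt d)$.

## 3 Two-Layer Neural Networks

Let $m=2p$ and $\gamma=m/d$. The network has parameters $\theta=(W,v)\in\mathbb R^{m\times d}\times\mathbb R^m$, and
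$$f_\theta(x)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,\phi(u_r^\top x),\qquad u_r=w_r/\sqrt d .$$
The initialization $\theta^0$ is symmetric. For $r\le p$ we draw $w_r^0\sim\mathcal N(0,I_d)$ and uniform signs $v_r^0$ independently, and set $w^0_{r+p}=w_r^0$ and $v^0_{r+p}=-v_r^0$. Both layers follow gradient descent (GD) with learning rate $\eta$ on $L(\theta)=\frac12\|f_\theta-y\|_n^2$. We write $\theta_t$ for the iterates and $f_t=f_{\theta_t}$.

The conditions on the inputs and the activation are those of Hu et al. (2020).

**Assumption 3.1 (data).** The inputs are i.i.d. copies of $x=\Sigma^{1/2}\bar x\sim\mathcal D$, where $\operatorname{Tr}\Sigma=d$ and $\|\Sigma\|=O(1)$. The coordinates of $\bar x$ are independent, centered, of unit variance and $O(1)$-subgaussian. The labels are arbitrary subject to $\|y\|_n\le1$. The training set is independent of $\theta^0$.

**Assumption 3.2 (activation).** Either $\phi'$ and $\phi''$ are bounded, or $\phi(z)=\max\{z,0\}+a\min\{z,0\}$ for a constant $a$, with the convention $\phi'(0)=1$.

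**Assumption 3.3 (sizes).** For a fixed $\alpha\in(0,\frac14)$, we have $d^{1+\alpha}\le n\le d^{O(1)}$ and $d^\alpha\le m\le d^{O(1)}$. The learning rate is at most a sufficiently small constant.

These assumptions hold throughout. Let $\mathcal V$ be the span of the affine functions and $q$. We measure the nonlinearity of a function by
$$\operatorname{NL}(F)=\min_{G\in\mathcal V}\|F-G\|_n^2 .$$
Since $q\in\mathcal V$, the norm-dependent feature found by Hu et al. does not count as nonlinear.

### 3.1 Equivalence with a Penalized Linear Network

Split each neuron as $\phi(u^\top x)=\ell_u(x)+\xi_u(x)$, where
$$\ell_u(x)=\zeta u^\top x+q(x)+\tfrac\mu2(u^\top\Sigma u-1).$$
Define
$$h_\theta=\frac1{\sqrt m}\sum_{r=1}^mv_r\ell_{u_r}\in\mathcal V,\qquad z(\theta)=\Big(\frac{v_r+v_{r+p}}{\sqrt m}\Big)_{r\le p},$$
$$\bar L(\theta)=\frac12\|h_\theta-y\|_n^2+\frac{\sigma^2}2\|z(\theta)\|^2 .\tag{1}$$
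For an odd activation, $h_\theta(x)=\zeta v^\top Wx/\sqrt{md}$ is exactly a two-layer linear network. In general it also has a bias and the feature $q$. Let $\bar\theta_t$ be GD on $\bar L$ with the same initialization and learning rate. We call it the *proxy*.

**Theorem 3.1 (main theorem).** Suppose $m\gtrsim d$. There is a constant $c_0>0$ such that, with high probability, for all $t\le T=\min\{d,c_0\sqrt{md}\}\log d/\eta$,
$$\|\theta_t-\bar\theta_t\|\le d^{1/2-\alpha/50},\tag{2}$$
$$\Big\|f_t-h_{\bar\theta_t}-\sum_{r\le p}z_r(\bar\theta_t)\,\xi_{u_r^0}\Big\|_n\le d^{-\alpha/50},\tag{3}$$
$$\big|\operatorname{NL}(f_t)-\sigma^2\|z(\bar\theta_t)\|^2\big|\le d^{-\alpha/50}.\tag{4}$$
Bounds (3) and (4) also hold when evaluated on $n$ fresh inputs from $\mathcal D$.

The natural scale of parameter movement in this phase is $\sqrt d$, so (2) says that the proxy tracks the weights as well as the predictions. By (4), the penalty in (1) is half the nonlinearity of the true network.

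#### 3.1.1 Proof Sketch of Theorem 3.1

We write $f_\theta=h_\theta+\sum_rz_r\xi_{u_r^0}+R(\theta)$. The Gaussian Poincaré inequality converts a known estimate on the first-layer kernel into a bound on the covariance of $\xi_u$. It follows that the middle term is nearly orthogonal to $\mathcal V$ and to $y$, and has squared norm close to $\sigma^2\|z\|^2$.

The remainder $R$ is small provided the movement is shared among many neurons. A bound on $\|\theta-\theta^0\|$ does not ensure this when $m\asymp d$. We show that each neuron's displacement under the proxy is a Lipschitz function of the initialization. Gaussian concentration and exchangeability then show that no neuron moves much more than the average. A stability inequality transfers these bounds to the true trajectory.

### 3.2 Wide Networks

The linear model $f_t^{\rm lin}$ of Hu et al. is GD from zero on the square loss, with learning rate $\eta$ and features
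$$\psi(x)=\Big(\sqrt{2/d}\;\zeta x,\ \ \sqrt{3/(2d)}\;\nu,\ \ q_2(x)\Big),\qquad \nu=\mu\sqrt{\operatorname{Tr}\Sigma^2/d}.$$
Here $q_2$ is the second-order Taylor polynomial of $q$ in the variable $\|x\|/\sqrt d$ at $1$.

**Corollary 3.2 (wide networks).** Suppose $m\ge d$, and put $\epsilon_t=d^{-\alpha/50}+(1+\eta t/d)\sqrt{d/m}$. With high probability, for all $t\le T$,
$$\|f_t-f_t^{\rm lin}\|_n\lesssim\epsilon_t,\qquad \mathbb E_{x\sim\mathcal D}\min\{(f_t(x)-f_t^{\rm lin}(x))^2,1\}\lesssim\epsilon_t^2 .$$

Thus the conclusion of Theorem D.1 of Hu et al. holds for $m\ge d^{1+\alpha}$, a factor $d$ below their requirement. They allow larger learning rates when $\vartheta=0$, which we do not pursue.

## 4 Extensions to Proportional and Small Widths

To solve the dynamics we specialize the setting. Let $\beta_*=\frac1n\sum_iy_ix_i$ and $\bar y=\frac1n\sum_iy_i$.

**Assumption 4.1.** We have $\Sigma=I$, and $\|\beta_*\|\to b>0$ in probability. The activation has $\zeta>0$ and $\sigma>0$, and either $\phi$ is odd or $\vartheta\ne0$.

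This covers ReLU, leaky ReLU, erf, tanh, sigmoid and softplus, and it is in force throughout this section. Put
$$\bar y_t=\bar y\,\big(1-(1-\eta\vartheta^2)^t\big),\qquad f_*(x)=\beta_*^\top x+\bar y\,\mathbb 1\{\vartheta\ne0\}.$$
Up to $o(1)$, $f_*$ is the least-squares linear fit, with an intercept if $\vartheta\neq0$. For comparison with what follows, the linear model satisfies
$$\big\|f_t^{\rm lin}-\bar y_t-(1-e^{-2\zeta^2s})\beta_*^\top x\big\|_n\to0\tag{5}$$
in probability, uniformly over bounded $s=\eta t/d$.

### 4.1 Proportional Width

Let $\delta_1,\delta_2,\dots$ be the standard basis of $\ell^2$, and put $\delta_0=0$. Consider a scalar $\rho$, vectors $\beta,a\in\ell^2$ and a bounded operator $A$ on $\ell^2$. With $e=b\delta_1-\zeta(\rho\beta+A^*a)$, let
$$\dot\beta=\zeta\rho e,\qquad\gamma\dot\rho=\zeta\langle\beta,e\rangle,\qquad\dot A=\zeta ae^*,\qquad\gamma\dot a=\zeta Ae-2\sigma^2a,\tag{6}$$
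starting from $\rho=1$, $\beta=a=0$ and $A\delta_j=\sqrt\gamma\,\delta_j+\sqrt2\,\delta_{j-1}$. This system is deterministic. Define
$$N_\gamma(s)=2\sigma^2\|a(s)\|^2,\qquad \mathcal E_\gamma(s)=\|e(s)\|^2+N_\gamma(s).$$

**Theorem 4.1 (limit at proportional width).** Suppose $m/d\to\gamma\in(0,\infty)$. For fixed $s>0$ and $t=\lfloor sd/\eta\rfloor$,
$$\operatorname{NL}(f_t)\to N_\gamma(s),\qquad \|f_t-f_*\|_n^2\to\mathcal E_\gamma(s)$$
in probability, on the training inputs and on $n$ fresh inputs.

**Theorem 4.2 (the nonlinearity rises and falls).** The following hold for all $\gamma>0$, with constants depending only on $\zeta,\sigma,b$.

1. $N_\gamma(0)=0$, and $N_\gamma(s)\le\mathcal E_\gamma(s)\le b^2e^{-cs/(1+\gamma)}$.
2. $\max_sN_\gamma(s)\asymp\min\{\gamma,1/\gamma\}$.
3. Fix $s\ge1$. Then $\mathcal E_\gamma(s)\to0$ as $\gamma\to0$, and $\mathcal E_\gamma(s)\to b^2e^{-4\zeta^2s}$ as $\gamma\to\infty$. But $\mathcal E_\gamma(s)\gtrsim1/s$ at $\gamma=Cs$, for a suitable constant $C$.

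The labels enter only through $b$. The nonlinear component is therefore unrelated to any nonlinearity in the target, and it appears even for a noiseless linear one.

Part 2 shows that the factor $\sqrt{d/m}$ in Corollary 3.2 cannot be improved, since its lower bound is attained at a time $s\le1$. Part 3 is the peak in width mentioned in the introduction. For large $s$, very narrow and very wide networks are exponentially close to the linear fit, while a network of width about $sd$ is at squared distance at least of order $1/s$.

### 4.2 Narrow Networks

**Theorem 4.3 (narrow networks).** Suppose $\gamma=m/d\to0$. Put
$$\tau=\frac{\eta t}{\sqrt{md}},\qquad \tau_*=\frac1{2\zeta\|\beta_*\|}\log\frac{4\|\beta_*\|}{\zeta\sqrt\gamma}.$$
For every fixed $\tau_1$,
$$\max_{t:\ \tau\le\tau_*+\tau_1}\Big\|f_t-\bar y_t-\frac{\beta_*^\top x}{1+e^{-2\zeta\|\beta_*\|(\tau-\tau_*)}}\Big\|_n\to0$$
in probability, on the training inputs and on $n$ fresh inputs.

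A narrow network thus reaches the linear fit to any fixed accuracy while staying affine. It does so at a time $\eta t=o(d)$, before the slope of the linear model has moved.

**Corollary 4.4 (exact threshold).** Fix $s>0$. Then $\max_{t\le sd/\eta}\|f_t-f_t^{\rm lin}\|_n\to0$ in probability if and only if $m/d\to\infty$.

## 5 Conclusion

With both layers trained, early-time linearity holds on both sides of $m\asymp d$, for different reasons, and fails in between. Our results concern the symmetric initialization and equal learning rates. The penalty in (1) involves the pairing of neurons, so other ways of making the initial output zero need their own analysis when $m\lesssim d$. We also leave open the corresponding question for deep networks, and what a narrow network does after the transition in Theorem 4.3.

# Appendices

Appendix A contains the random matrix estimates, and Appendix B two deterministic lemmas on GD. Appendices C and D prove the results of Sections 3 and 4.

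## A Additional Notation and Lemmas

Put $\varepsilon=d^{-\alpha/20}$ and $U=W/\sqrt d$, and let $X$ have rows $x_i^\top$. Expectations over $u$ refer to $u\sim\mathcal N(0,I/d)$. We write $[M_r]_r$ for a block row of vectors or operators. The derivative of $u\mapsto\xi_u$ is the operator $B_u:\mathbb R^d\to\mathcal H$ given by
$$(B_uk)(x)=(\phi'(u^\top x)-\zeta)\,k^\top x-\mu\,k^\top\Sigma u .$$
For piecewise linear $\phi$, derivatives use the convention of Assumption 3.2, and the fundamental theorem of calculus along segments remains valid.

Let $\Xi=[\xi_{u_r^0}]_{r\le p}$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the span of $\mathcal V$ and $y$. It has rank at most $d+3$ and is independent of $\theta^0$.

Besides the Gaussian Poincaré, concentration and isoperimetric inequalities, we use three known facts.

**(F1)** With high probability:

- $\|x_i\|^2/d=1+\tilde O(d^{-1/2})$ and $x_i^\top\Sigma x_i/d=\operatorname{Tr}\Sigma^2/d+\tilde O(d^{-1/2})$ for all $i$;
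- $\|X^\top X/n-\Sigma\|+\|\frac1n\sum_ix_i\|\lesssim\sqrt{d/n}$;
- every submatrix formed by $k$ rows of $X$ has squared norm $O(d+k\log(en/k))$.

These follow from the Hanson–Wright inequality, Theorem 4.6.1 of Vershynin (2018), and union bounds. In particular $\|B_u\|\lesssim1+\|u\|$.

**(F2)** (Hu et al., 2020, Proposition D.4.) With high probability, the matrix with entries $\mathsf K_{ij}=x_i^\top x_j\,\mathbb E_u[\phi'(u^\top x_i)\phi'(u^\top x_j)]$ satisfies $\|\mathsf K-\zeta^2XX^\top-\nu^2\mathbf 1\mathbf 1^\top\|\lesssim nd^{-\alpha}$.

**(F3)** (Tropp, 2016.) Independent positive semidefinite $n\times n$ matrices satisfy
$$\mathbb E\Big\|\sum_rM_r\Big\|\lesssim\Big\|\sum_r\mathbb EM_r\Big\|+\log n\cdot\mathbb E\max_r\|M_r\|.$$

From now on we condition on a training set satisfying (F1) and (F2).

**Lemma A.1.** $\|\mathbb E_uB_uB_u^*\|\le d^{-\alpha/2}$.

*Proof.* Put $\zeta_i=\mathbb E\phi'(u^\top x_i)$ and
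$$a_i=\mathbb E[\phi'(u^\top x_i)\,x_i^\top\Sigma u]=\frac{x_i^\top\Sigma x_i}{\|x_i\|^2}\,\mathbb E[\phi'(u^\top x_i)\,u^\top x_i].$$
By (F1), both $\zeta_i-\zeta$ and $\mu a_i-\nu^2$ are $\tilde O(d^{-1/2})$. The $(i,j)$ entry of $n\,\mathbb EB_uB_u^*$ equals
$$(\mathsf K_{ij}-\zeta^2x_i^\top x_j-\nu^2)-\zeta(\zeta_i+\zeta_j-2\zeta)\,x_i^\top x_j-(\mu a_i-\nu^2)-(\mu a_j-\nu^2).$$
The first term is bounded by (F2). The others give matrices of norm $\tilde O(nd^{-1/2})$. ∎

**Lemma A.2.** Fix $\varrho\in[d^{-1/4},1]$. With high probability, for all $r$ and all $u$ with $\|u-u_r^0\|\le\varrho$,
$$\|B_u-B_{u_r^0}\|\lesssim\varrho^{1/5}+d^{-\alpha/2}.$$

*Proof.* The function $u\mapsto\frac1n\sum_i(2-|u^\top x_i|/\sqrt\varrho)_+$ has mean $O(\sqrt\varrho)$ and Lipschitz constant $O(\varrho^{-1/2})$. It exceeds its mean by $\sqrt\varrho$ with probability at most $e^{-cd\varrho^2}\le e^{-c\sqrt d}$. So for every $r$, at most $O(\sqrt\varrho\,n)$ indices have $|u_r^{0\top}x_i|\le\sqrt\varrho$.

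Since $\|X\|^2\lesssim n$, at most $O(\varrho n)$ indices have $|(u-u_r^0)^\top x_i|>\sqrt\varrho$. At all remaining indices $\phi'$ changes by $O(\sqrt\varrho)$, for either type of activation. The last part of (F1) now gives
$$\|B_u-B_{u_r^0}\|\lesssim\sqrt\varrho+\big(d/n+\sqrt\varrho\log(e/\varrho)\big)^{1/2}.\qquad∎$$

**Lemma A.3.** The following hold with high probability.

(a) $\|[B_{u_r}]_{r\le m}\|\lesssim\varepsilon\sqrt m$ for every $U$ with $\|U-U^0\|_F\le\log d$.

(b) $\|\Pi\Xi\|\le\varepsilon\sqrt{1+\gamma}$ and $\|\Xi^*\Xi-\sigma^2I\|\le\varepsilon(1+\gamma)$.

(c) For a given $F\in\mathcal H$ independent of $\theta^0$, $\max_r\|B_{u_r^0}^*F\|\lesssim\varepsilon\|F\|_n$.

(d) We have $\max_r\|u_r^0\|\le2$, $\|U^0\|\lesssim1+\sqrt\gamma$, and
$$\Big\|\frac1m\sum_ru_r^0\Big\|\lesssim m^{-1/2},\qquad\|q-\vartheta\|_n\lesssim d^{-1/2},\qquad\sum_r(u_r^{0\top}\Sigma u_r^0-1)^2\lesssim\gamma .$$
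Consequently $\|[\ell_{u_r^0}-\vartheta]_r\|\lesssim1+\sqrt\gamma$.

*Proof.* (a) Lemma A.1 and (F3) give $\mathbb E\|[B_{u_r^0}]_r\|^2\lesssim md^{-\alpha/2}+\log n=o(\varepsilon^2m)$. Lemma A.2 with $\varrho=d^{-\alpha/4}$, together with the trivial bound outside that radius, gives
$$\|B_u-B_{u_r^0}\|\lesssim\varepsilon+d^{\alpha/4}\|u-u_r^0\|\quad\text{for all }u.$$
Summing squares over $r$, the block row changes by $O(\varepsilon\sqrt m+d^{\alpha/4}\log d)=O(\varepsilon\sqrt m)$.

(b) Note that $\mathbb E_u\xi_u=0$, and let $\Gamma$ be the covariance operator of $\xi_u$. The Poincaré inequality gives $\Gamma\preceq\frac1d\mathbb EB_uB_u^*$, so $\|\Gamma\|\le d^{-1-\alpha/2}$. By (F1), $\operatorname{Tr}\Gamma=\sigma^2+\tilde O(d^{-1/2})$.

For a fixed orthogonal projection $P$, the gradient of $u\mapsto\|P\xi_u\|_n$ is $O(1+\|u\|)$. Gaussian concentration therefore gives
$$\mathbb E\max_r\big(\|P\xi_{u_r^0}\|_n-\sqrt{\operatorname{Tr}P\Gamma}\big)^2=\tilde O(1/d).$$
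Taking $P=I$ shows that the diagonal entries of $\Xi^*\Xi$ are $\sigma^2+\tilde O(d^{-1/2})$. By (F3) we also obtain
$$\mathbb E\|\Xi\|^2=\tilde O(1+\gamma),\qquad\mathbb E\|P\Xi\|^2=\tilde O\big((1+\gamma)d^{-\alpha/2}\big)\ \text{ if }\operatorname{rank}P\le p+d+3 .\tag{7}$$
This proves the bound on $\Pi\Xi$.

For the off-diagonal part we decouple, as in Vershynin (2012, Section 5.5). That part equals four times the average, over all subsets $J\subset[p]$, of the zero-padded block $\Xi_{J^c}^*\Xi_J$. Let $P$ project onto the range of $\Xi_{J^c}$, so that $P$ is independent of $\Xi_J$. Then $\|\Xi_{J^c}^*\Xi_J\|\le\|\Xi\|\,\|P\Xi_J\|$. By (7) and Cauchy–Schwarz, its expectation is $\tilde O((1+\gamma)d^{-\alpha/4})$. Markov's inequality finishes the proof.

(c) By Lemma A.1, the set $\{u:\|B_u^*F\|\le2d^{-\alpha/4}\|F\|_n\}$ has probability at least $3/4$. By isoperimetry, every $u_r^0$ lies within $d^{-\alpha/4}$ of it with high probability. Apply Lemma A.2.

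(d) The first two bounds are standard for Gaussian matrices. The next three follow from second moments and Markov's inequality. The last follows from the definition of $\ell_u$. ∎

## B General Results on the Closeness of Two Dynamics

Consider $\mathcal L(\theta)=\frac12\|H(\theta)-\mathsf y\|^2$, where $H$ takes values in a Euclidean space. In the first lemma the growth rate depends on the curvature of $H$ but not on the size of its Jacobian.

**Lemma B.1.** On a convex set $\Omega$, suppose that $DH$ is $\Lambda$-Lipschitz, $\eta\|DH\|^2\le1/8$ and $\eta\Lambda\le1$. Suppose $\|H-\mathsf y\|\le2$ at two points $\theta,\theta'\in\Omega$. Let
$$\theta_+=\theta-\eta\big(\nabla\mathcal L(\theta)+DH(\theta)^*e_1+e_2\big),\qquad\theta'_+=\theta'-\eta\nabla\mathcal L(\theta'),$$
where $\|e_1\|\le1$. Then, for an absolute constant $C$,
$$\|\theta_+-\theta'_+\|^2\le(1+C\eta\Lambda)\|\theta-\theta'\|^2+C\eta\big(\|e_1\|^2+\|e_2\|\|\theta-\theta'\|+\eta\|e_2\|^2\big).$$

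*Proof.* Put $k=\theta-\theta'$ and $F=H(\theta)-H(\theta')$, and let $J,J'$ be the two Jacobians. Then $\theta_+-\theta'_+=k-\eta G$, where
$$G=J^*(F+e_1)+(J-J')^*(H(\theta')-\mathsf y)+e_2 .$$
Since $\|Jk-F\|\le\Lambda\|k\|^2/2$ and $\|F+e_1\|\le5$,
$$2\langle G,k\rangle\ge\|F\|^2-\|e_1\|^2-C\Lambda\|k\|^2-2\|e_2\|\|k\|.$$
Also $\eta\|G\|^2\le\frac34(\|F\|^2+\|e_1\|^2)+12\eta\Lambda^2\|k\|^2+3\eta\|e_2\|^2$. Expand $\|k-\eta G\|^2$ and drop the term $-\frac\eta4\|F\|^2$. ∎

The second lemma handles the constant function, which is learned much faster than everything else when $\vartheta\neq0$.

**Lemma B.2.** Let $H(\theta)=\vartheta\langle\mathsf u,\theta\rangle\mathsf 1+H^\circ(\theta)$, where $\mathsf u$ and $\mathsf 1$ are unit vectors, $\vartheta\ne0$ and $\eta\vartheta^2\le1$. Suppose the first $t$ steps of GD on $\mathcal L$ start at points with $\mathcal L=O(1)$, and $\|DH^\circ\|\le\kappa\le1$ along these steps. Then
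$$\langle H(\theta_t)-\mathsf y,\mathsf 1\rangle=(1-\eta\vartheta^2)^t\langle H(\theta_0)-\mathsf y,\mathsf 1\rangle+O(\kappa).$$

*Proof.* Each step multiplies the residual by $I-\eta\tilde JJ^*$, where $J$ is the Jacobian and $\tilde J$ is its average along the step. Since $\tilde JJ^*=\vartheta^2\mathsf 1\mathsf 1^*+O(\kappa)$, the claim follows by summing a geometric series. ∎

In our applications the initial output is zero, so the conclusion says that the mean prediction is $\bar y_t+O(\kappa)$.

## C Omitted Details in Section 3

Here $m\gtrsim d$. Put $H(\theta)=(h_\theta,\sigma z(\theta))$ and $\mathsf y=(y,0)$, so that $\bar L=\frac12\|H-\mathsf y\|^2$. Let
$$\Omega=\{\theta:\ \|u_r\|\le3\text{ and }|v_r|\le\sqrt d\text{ for all }r\},\qquad K=\varepsilon^{-1/10}.$$
On $\Omega$ we have $\|DH\|=O(1)$. The second derivative of $H$ does not couple different neurons, and each neuron's block has norm $O((md)^{-1/2})$. So Lemma B.1 applies with $\Lambda\asymp(md)^{-1/2}$. We choose $c_0$ so small that each factor $\exp(C\eta T/\sqrt{md})\le d^{Cc_0}$ arising below is at most $K$.

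### C.1 The Proxy Trajectory

**Lemma C.1.** With high probability, the proxy stays in $\Omega$ up to time $T$, and
$$\bar L(\bar\theta_t)\le\tfrac12,\qquad\eta\sum_{j<t}\|\nabla\bar L(\bar\theta_j)\|^2\le1,\qquad\|\bar\theta_t-\theta^0\|\le\sqrt{\eta t}.\tag{8}$$
Moreover, each $(\bar w_r,\bar v_r)$ stays within distance $K$ of its initial value.

*Proof.* While the iterates remain in $\Omega$, each step has length $O(\eta)$ and decreases $\bar L$ by at least $\frac\eta2\|\nabla\bar L\|^2$. Since $H(\theta^0)=0$, this gives (8).

By swapping neurons within pairs we may assume $v_r^0=1$ for $r\le p$. The proxy is then a function of the standard Gaussian matrix $(w_1^0,\dots,w_p^0)$. Let $\mathcal G_t$ be the set of such matrices for which $\bar\theta_0,\dots,\bar\theta_t\in\Omega$. Let $Z_r$ be the largest displacement of the $r$th pair up to time $t$. Suppose that $\mathbb P(\mathcal G_t)\ge0.9$.

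On $\mathcal G_t$, Cauchy–Schwarz and (8) give $\sum_rZ_r^2\le\eta T$. The pairs are exchangeable, so $\mathbb E[Z_r^2\mathbb 1_{\mathcal G_t}]\le\eta T/p\lesssim\log d$. Hence $\mathcal G_t\cap\{Z_r\le\log d\}$ has probability at least $1/2$. By isoperimetry, the initialization lies within distance $\log d$ of this set, except with probability $e^{-(\log d)^2/2}$.

Lemma B.1 with $e_1=e_2=0$ shows that $Z_r$ is $O(\sqrt K)$-Lipschitz on $\mathcal G_t$. Thus, on $\mathcal G_t$ and outside an event of probability $pe^{-(\log d)^2/2}$,
$$\max_rZ_r=O(\sqrt K\log d)\le K.$$
If also $\max_r\|u_r^0\|\le2$, the next $\lceil1/\eta\rceil$ iterates remain in $\Omega$, because together they move by $O(1)$.

Induction over the $O(d\log d)$ blocks of this length proves the lemma. The total failure probability tends to zero, which also maintains the hypothesis $\mathbb P(\mathcal G_t)\ge0.9$. ∎

### C.2 Proof of Theorem 3.1

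Put $\Delta_r=w_r-w_r^0$, and let $\tilde B_r$ be the average of $B_u$ over the segment from $u_r^0$ to $u_r$. Then
$$f_\theta=h_\theta+\Xi z(\theta)+R(\theta),\qquad R(\theta)=\frac1{\sqrt m}\sum_rv_r(\xi_{u_r}-\xi_{u_r^0})=\frac1{\sqrt{md}}\sum_rv_r\tilde B_r\Delta_r .$$
Also write $h_\theta=\vartheta S(\theta)+h_\theta^\circ$, where $S(\theta)=m^{-1/2}\sum_rv_r$.

**Step 1: estimates near the proxy.** Let $\bar\theta=\bar\theta_t$ and $\|\theta-\bar\theta\|\le2\sqrt{\varepsilon d}$. By Lemma C.1,
$$\theta\in\Omega,\qquad\|U-U^0\|_F\le\log d,\qquad\|z(\theta)\|=\tilde O(\gamma^{-1/2}).$$
By Lemma A.3(a), both $[B_{u_r}]_r$ and $[\tilde B_r]_r$ have norm $O(\varepsilon\sqrt m)$. Split
$$v_r\Delta_r=\bar v_r\Delta_r+(v_r-\bar v_r)\bar\Delta_r+(v_r-\bar v_r)(\Delta_r-\bar\Delta_r).$$
For the first two terms use the block-row bound together with $|\bar v_r|,\|\bar\Delta_r\|\le2K$. For the third use $\|\tilde B_r\|=O(1)$ and Cauchy–Schwarz.

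The two blocks of $DR$ are $(md)^{-1/2}[v_rB_{u_r}]_r$ and $(md)^{-1/2}[\tilde B_r\Delta_r]_r$. We bound them in the same way, splitting $v_r$ and $\Delta_r$ around their proxy values. The result is
$$\|R\|_n=\tilde O(K\varepsilon),\qquad\|DR\|\lesssim\frac{K\varepsilon}{\sqrt d}+\frac{\|\theta-\bar\theta\|}{\sqrt{md}} .\tag{9}$$

By Lemma A.3(d), $\|Dh^\circ\|\lesssim d^{-1/2}$ at $\theta^0$, and $Dh^\circ$ is $\Lambda$-Lipschitz. Also $\|Dz\|=\sqrt{2/m}$ and $\|\Xi\|\lesssim\sqrt\gamma$. Hence
$$\|Dh^\circ\|+\|Dz\|+\|\Xi\,Dz\|+\|DR\|=\tilde O(d^{-1/2}).\tag{10}$$
Finally, Lemma A.3(b) gives
$$\|\Pi\Xi z\|_n=\tilde O(\varepsilon),\qquad\|\Xi z\|_n^2=\sigma^2\|z\|^2+\tilde O(\varepsilon).\tag{11}$$

**Step 2: comparing the gradients.** Suppose in addition that $\|H(\theta)-\mathsf y\|\le2$. Then $\|f_\theta-y\|_n=O(1)$ by (9) and (11). The range of $\Pi$ contains $h_\theta-y$ and the range of $Dh$. Therefore
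$$\nabla L=\nabla\bar L+Dh^*e_1+e_2,$$
where
$$e_1=\Pi(\Xi z+R),\qquad e_2=Dz^*\big[(\Xi^*\Xi-\sigma^2I)z+(\Pi\Xi)^*(h_\theta-y)+\Xi^*R\big]+DR^*(f_\theta-y).$$
The bracket has norm $\tilde O(K\varepsilon\sqrt\gamma)$. Thus
$$\|e_1\|_n=\tilde O(K\varepsilon),\qquad\|e_2\|\le\tilde O(K\varepsilon d^{-1/2})+C\|\theta-\bar\theta\|/\sqrt{md},\tag{12}$$
where $C$ contains no logarithmic factor and does not depend on $c_0$.

**Step 3: induction.** Let $\mathsf d_t=\|\theta_t-\bar\theta_t\|$. We claim that $\mathsf d_t\le\sqrt{\varepsilon d}$ and $\|H(\theta_t)-\mathsf y\|\le2$ for all $t\le T$. Both hold at $t=0$. If they hold up to time $t$, Lemma B.1 and (12) give, for $j\le t$,
$$\mathsf d_{j+1}^2\le(1+C\eta/\sqrt{md})\,\mathsf d_j^2+\eta\,\tilde O(K\varepsilon^{3/2}).$$
Hence $\mathsf d_{t+1}^2=\tilde O(K^2\varepsilon^{3/2}d)=\tilde O(\varepsilon^{1.3}d)\le\varepsilon d$.

By (10), the values of $h^\circ$, $z$ and $\Xi z$ at $\theta_{t+1}$ and at $\bar\theta_{t+1}$ differ by $\tilde O(\sqrt\varepsilon)$. If $\vartheta\ne0$, apply Lemma B.2 to both the network and the proxy, using (10). Their mean predictions at time $t+1$ agree up to $\tilde O(d^{-1/2})$. With (9) and (11) this gives
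$$|\vartheta|\,|S(\theta_{t+1})-S(\bar\theta_{t+1})|=\tilde O(\sqrt\varepsilon),$$
which is trivial if $\vartheta=0$. So $\|H(\theta_{t+1})-H(\bar\theta_{t+1})\|=\tilde O(\sqrt\varepsilon)$, and the induction closes.

Since $\sqrt\varepsilon=d^{-\alpha/40}$, these estimates prove (2) and (3). Bound (4) follows from (3) and (11), because $h_{\bar\theta_t}\in\mathcal V$.

**Step 4: fresh inputs.** Appendix A applies equally to a fresh sample, with $y=0$. Step 1 used only that appendix and bounds on the parameters. So (9)–(11) hold on the fresh sample. Together with the bounds on $\mathsf d_t$ and on $\vartheta S$, they give (3) and (4) there. ∎

### C.3 Proof of Corollary 3.2

Fix $t$ and put $s=1+\eta t/d$. We may assume that $s/\sqrt\gamma$ is below a small constant, since otherwise both claims are trivial.

Let $\Psi:\mathbb R^{d+2}\to\mathcal H$ be the feature operator of $\psi$, with $q$ in place of $q_2$. Then $h_\theta=\Psi\omega(\theta)$, where
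$$\omega(\theta)=\frac1{\sqrt m}\sum_rv_r\varphi(w_r),\qquad\varphi(w)=\Big(\frac w{\sqrt2},\ \frac{w^\top\Sigma w-d}{\sqrt{6\operatorname{Tr}\Sigma^2}},\ 1\Big).$$
At initialization,
$$D\omega\,D\omega^\top=\frac1p\sum_{r\le p}(\varphi\varphi^\top+D\varphi\,D\varphi^\top)(w_r^0).$$
Its expectation is $I$: the diagonal blocks are $\frac12I+\frac12I$, $\frac26+\frac46$ and $1$, and the other blocks vanish. The leading $d\times d$ block deviates from $I$ by $O(\gamma^{-1/2})$, by Gaussian covariance concentration. The other $O(d)$ entries have variance $O(1/m)$. So $\|D\omega\,D\omega^\top-I\|\lesssim\gamma^{-1/2}$ with high probability.

On $\Omega$, $D\omega$ is $O(m^{-1/2})$-Lipschitz. By (8), it changes by $O(\sqrt{s/\gamma})$ up to time $t$. The penalty has gradient $O(m^{-1/2})$. Put $\omega_j=\omega(\bar\theta_j)$ and $G_j=\Psi^*(\Psi\omega_j-y)$. It follows that $\|G_j\|\lesssim\|\nabla\bar L(\bar\theta_j)\|+m^{-1/2}$, and that
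$$\omega_{j+1}=\omega_j-\eta G_j+\eta\,O\big(\sqrt{s/\gamma}\,\|\nabla\bar L(\bar\theta_j)\|+m^{-1/2}\big).$$
On the sample $|q-q_2|=\tilde O(d^{-3/2})$, and $\|\omega_j\|=\tilde O(\sqrt d)$. So replacing $q$ by $q_2$ changes $G_j$ by $\tilde O(1/d)$.

A GD step of the linear model is nonexpansive. Summing the errors with (8), its parameter vector satisfies
$$\|\omega_t-\omega_t^{\rm lin}\|\lesssim s\sqrt{d/\gamma}+\tilde O(1).$$
After subtracting $\vartheta$ from the last feature, the feature operator has norm $O(d^{-1/2})$. If $\vartheta\ne0$, Lemma B.2 applied to the proxy and the linear model controls the remaining constant, as in Step 3 above. Thus $\|h_{\bar\theta_t}-f_t^{\rm lin}\|_n\lesssim\epsilon_t$.

By (8) and (11), $\|\Xi z(\bar\theta_t)\|_n\lesssim\epsilon_t$. Now (3) proves the first claim, simultaneously for all $t$. For the times with $s/\sqrt\gamma$ small, the same bound holds on a fresh sample.

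For the second claim, choose $t\le T$ maximizing the ratio of its left side to $\epsilon_t^2$. This choice does not depend on the fresh sample. By Hoeffding's inequality, the expectation at this $t$ exceeds its average over the fresh sample by $O(n^{-1/2})=O(\epsilon_t^2)$. ∎

## D Omitted Details in Section 4

Let $Q_\pm$ be the orthogonal projections of $\mathbb R^m$ onto $\{v:v_{r+p}=\pm v_r\text{ for all }r\le p\}$.

### D.1 Proof of Equation (5)

Let $\beta_t^{\rm lin}$ be the coefficient of $x$ in $f_t^{\rm lin}$. If $\phi$ is odd, then $f_t^{\rm lin}=\beta_t^{{\rm lin}\top}x$.

If $\vartheta\ne0$, use $\|\omega_t^{\rm lin}\|\le\sqrt{\eta t}$. All of $f_t^{\rm lin}$ other than $\vartheta$ times the last coordinate is then $O(1)$ in norm. Since $\|f_t^{\rm lin}\|_n\le2$, that coordinate is $O(1)$. Hence $f_t^{\rm lin}$ is affine up to $o(1)$, and Lemma B.2 identifies its intercept as $\bar y_t+o(1)$.

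In both cases (F1) gives
$$\beta_{t+1}^{\rm lin}=\beta_t^{\rm lin}+\frac{2\zeta^2\eta}d\big(\beta_*-\beta_t^{\rm lin}+o(1)\big),$$
which implies (5). ∎

### D.2 Proof of Theorem 4.1

**Step 1: removing the bias.** Along the proxy, put $\mathsf c=\bar v/\sqrt m$, $U=\bar W/\sqrt d$, $F=y-h_{\bar\theta}$ and $\hat e=\frac1n\sum_iF(x_i)x_i$. One GD step reads
$$U_+=U+\tfrac\eta d\big[\zeta\mathsf c\,\hat e^\top+\mu\langle F,1\rangle_n\operatorname{diag}(\mathsf c)U\big],$$
$$\mathsf c_+=\mathsf c+\tfrac\eta m\big[\zeta U\hat e-2\sigma^2Q_+\mathsf c+\langle F,q\rangle_n\mathbf 1+\tfrac\mu2\langle F,1\rangle_n(\|u_r\|^2-1)_r\big].$$
For bounded $s$, (8) and Lemma A.3(d) show that $\mathsf c$, $U$ and $(\|u_r\|^2-1)_r$ have bounded norms.

If $\phi$ is odd, then $\mu=0$ and $q=0$, and we set $Q=I$.

Otherwise let $Q$ project onto $\mathbf 1^\perp$. Applying $Q$ removes the term along $\mathbf 1$. By Lemma B.2, $\langle F,1\rangle_n=\bar y(1-\eta\vartheta^2)^t+\tilde O(d^{-1/2})$, so the terms containing $\mu$ sum to $o(1)$ over all steps. By (10), $\|h^\circ\|_n=\tilde O(1)$, and therefore $S=\mathbf 1^\top\mathsf c=\tilde O(1)$. Hence $\|\mathsf c-Q\mathsf c\|=o(1)$ and $\|S(q-\vartheta)\|_n=o(1)$.

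In both cases, using (F1),
$$h_{\bar\theta_t}=\bar y_t+\zeta(Q\mathsf c)^\top QUx+o(1),\qquad\hat e=\beta_*-\zeta(QU)^\top Q\mathsf c+o(1).\tag{13}$$
So $(QU,Q\mathsf c)$ follows an Euler scheme, with step $\eta/d$ and total error $o(1)$, for the flow
$$\dot U=\zeta\mathsf c\,e^\top,\qquad\gamma\dot{\mathsf c}=\zeta Ue-2\sigma^2Q_+\mathsf c,\qquad e=\beta_*-\zeta U^\top\mathsf c .$$
With the operator norm on $U$, this vector field is Lipschitz on bounded sets, uniformly in the dimension. By Gronwall's inequality the scheme and the flow differ by $o(1)$.

**Step 2: a deterministic basis.** On the range of $Q_-$, the flow starts from $U=0$ and the unit vector $\mathsf c^0$. It therefore keeps the form $\mathsf c=\rho\,\mathsf c^0$, $U=\mathsf c^0\beta^\top$.

On the range of $Q_+Q$, call the components $a$ and $A$. This space has dimension $p'\in\{p-1,p\}$. Initially $a=0$, and $A$ has i.i.d. $\mathcal N(0,2/d)$ entries independent of $\beta_*$. The variables $(\rho,\beta,a,A)$ satisfy the equations (6), with $\beta_*$ in place of $b\delta_1$.

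Bidiagonalize $A(0)$ by Householder reflections, taking $\beta_*/\|\beta_*\|$ as the first basis vector of $\mathbb R^d$. The result is upper bidiagonal. Its $j$th diagonal and superdiagonal entries are distributed as $\sqrt{2/d}\,\chi_{p'-j+1}$ and $\sqrt{2/d}\,\chi_{d-j}$ (Dumitriu and Edelman, 2002). For fixed $j$ they tend to $\sqrt\gamma$ and $\sqrt2$.

After padding with zeros, these matrices have bounded norm. So they and their adjoints converge in probability to the initial operator of (6) and its adjoint, uniformly on compact subsets of $\ell^2$. The paths of $a$ and $e$ in (6) over $[0,s]$ are compact. Gronwall's inequality, applied to $(\rho,\beta,a,A-A(0))$, gives convergence to (6).

Finally, $\|z\|^2=2\|Q_+\mathsf c\|^2\to2\|a(s)\|^2$, so (4) gives the first limit. The second follows from (3), (11) and (13). These estimates also hold on fresh inputs. ∎

### D.3 Proof of Theorem 4.2

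Write $\mathcal E=\mathcal E_\gamma$. Differentiating along (6) gives
$$-\tfrac12\dot{\mathcal E}=\|\dot\beta\|^2+\|\dot A\|_F^2+\gamma\dot\rho^2+\gamma\|\dot a\|^2,$$
$$\|\beta\|^2=\gamma(\rho^2-1),\qquad\frac d{ds}(AA^*-\gamma aa^*)=4\sigma^2aa^* .\tag{14}$$
In particular the solution exists for all time, $\rho\ge1$, $\mathcal E\le b^2$, and $\int_0^\infty\rho^2\|e\|^2\lesssim1$.

**Part 1.** Let $J(s)=1+\gamma+\int_0^s\mathcal E$. By (14), $\|A\|^2\lesssim J$. Since $2\sigma^2a=\zeta Ae-\gamma\dot a$,
$$\dot J=\mathcal E\lesssim J\big(\|e\|^2+\gamma\|\dot a\|^2\big)\lesssim-J\dot{\mathcal E}.$$
Dividing by $J$ and integrating gives $J\lesssim1+\gamma$. The same inequality then gives $\dot{\mathcal E}\le-c\,\mathcal E/(1+\gamma)$. We record that $\|A\|\lesssim\sqrt{1+\gamma}$ at all times.

**Part 2, lower bound.** Let $s\le c_1\min\{1,\gamma\}$ for a small constant $c_1$, and let $M=\max_{[0,s]}\|a\|$. The energy identity gives $\|\beta\|^2\lesssim s$. So $\rho\lesssim1$, and hence $\|\beta\|\lesssim s$. Also
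$$\|A-A(0)\|\lesssim sM,\qquad\|e-b\delta_1\|\lesssim s+\sqrt{1+\gamma}\,M.$$
As $A(0)\delta_1=\sqrt\gamma\,\delta_1$, we get on $[0,s]$
$$\|\gamma\dot a-\zeta b\sqrt\gamma\,\delta_1\|\lesssim\sqrt{1+\gamma}\,s+(1+\gamma)M .$$
Integrating gives $M\lesssim s/\sqrt\gamma+c_1M$, so $M\lesssim s/\sqrt\gamma$. The right side above is then $O(c_1\sqrt\gamma)$. Integrating again,
$$\|a(s)\|\ge\frac{\zeta bs}{2\sqrt\gamma}\qquad\text{for }s\le c_1\min\{1,\gamma\}.\tag{15}$$
At the endpoint this gives $N_\gamma\gtrsim\min\{\gamma,1/\gamma\}$.

**Part 2, upper bound for $\gamma\ge1$.** Let $V=\|\beta-b\delta_1/\zeta\|^2+\gamma\|a\|^2$. Then
$$\tfrac12\dot V=-\|e\|^2-2\sigma^2\|a\|^2-(\rho-1)\,b\,\langle\delta_1,e\rangle .$$
By (14), $\rho-1\lesssim(1+V)/\gamma$. By Part 1, $\int_0^\infty\|e\|\lesssim\gamma$. Gronwall's inequality gives $V\lesssim1$, so at all times
$$\|a\|^2\lesssim1/\gamma,\qquad\|\beta\|\lesssim1,\qquad\rho-1\lesssim1/\gamma .\tag{16}$$

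**Part 2, upper bound for $\gamma\le1$.** Since $N_\gamma\le b^2$, we may assume that $\gamma$ is below a small constant. Subscripts $\parallel$ and $\perp$ denote components along and orthogonal to $\delta_1$. Put
$$P=\zeta\rho\beta,\qquad k=A\delta_1,\qquad V=\gamma\|a\|^2+\|\beta_\perp\|^2.$$
Then
$$\frac\gamma2\frac d{ds}\|a\|^2=\zeta\langle k,a\rangle e_\parallel-\langle e_\perp+P_\perp,e_\perp\rangle-2\sigma^2\|a\|^2,\tag{17}$$
$$\frac12\frac d{ds}\|\beta_\perp\|^2=\langle P_\perp,e_\perp\rangle,\qquad\frac12\frac d{ds}\|k\|^2=\zeta\langle k,a\rangle e_\parallel .$$
So the derivatives of $V$ and of $V+\|k\|^2$ are both at most $C\|k\|^2\|e\|^2$. Since $V+\|k\|^2$ starts at $\gamma$, Gronwall's inequality yields
$$V+\|k\|^2\lesssim\gamma,\qquad\dot V\le C\gamma\|e\|^2 .\tag{18}$$
The right side of (17) is now at most $C\gamma+\frac14\|P_\perp\|^2-\sigma^2\|a\|^2$. Since also $e_\perp=-P_\perp-\zeta(A^*a)_\perp$, for every $s$ we have
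$$\max_{[0,s]}\big(\|a\|+\|e_\perp\|\big)\lesssim\sqrt\gamma+\max_{[0,s]}\|P_\perp\| .\tag{19}$$

It remains to show that $\|P_\perp\|\lesssim\sqrt\gamma$. We have $\|P\|\lesssim1$ and $\|P\|^2=\zeta^2\gamma\rho^2(\rho^2-1)$, so $\rho^2\lesssim\gamma^{-1/2}$. With (18) and (19) this gives the preliminary bound $\|a\|+\|e_\perp\|\lesssim\gamma^{1/4}$ at all times.

Let $s_1$ be the first time at which $P_\parallel=c_2b$, where $c_2$ is a small constant. It is finite by Part 1. On $[0,s_1]$ we have $e_\parallel\ge b/2$. Since $\dot\beta=\zeta\rho e$, on this interval
$$\|\beta_\perp\|\le\tfrac2b\,\beta_\parallel\max_{[0,s_1]}\|e_\perp\|,\qquad\text{so}\qquad\|P_\perp\|\le2c_2\max_{[0,s_1]}\|e_\perp\| .$$
For small $c_2$, (19) gives $\|a\|+\|P_\perp\|\lesssim\sqrt\gamma$ on $[0,s_1]$.

For $s\ge s_1$ we have $\|e\|^2\le\mathcal E(s_1)\le(1-c_2/2)^2b^2$. So $\|P\|\gtrsim1$, and therefore $\rho^2\asymp\gamma^{-1/2}$. It follows that $V(s_1)\lesssim\gamma^{3/2}$ and $\int_{s_1}^\infty\|e\|^2\lesssim\sqrt\gamma$. By (18), $V\lesssim\gamma^{3/2}$ for all $s\ge s_1$. Thus $\|P_\perp\|^2\lesssim\rho^2V\lesssim\gamma$, as required.

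**Part 3.** For small $\gamma$, we have $\dot\beta_\parallel\ge\zeta b/2$ on $[0,s_1]$ and $\|\beta\|\lesssim\gamma^{1/4}$. So $s_1\lesssim\gamma^{1/4}$. Since $\mathcal E$ is nonincreasing,
$$(s-s_1)\,\mathcal E(s)\le\int_{s_1}^s\mathcal E\lesssim\sqrt\gamma+\gamma s\to0 .$$
The limit as $\gamma\to\infty$ follows from Theorem 4.1, Corollary 3.2 and (5).

Now let $\gamma\ge s\ge1$. By (16) and $\int_0^s\|e\|\lesssim\sqrt s$, we have $\|A-A(0)\|\lesssim\sqrt{s/\gamma}$ on $[0,s]$. Integrating
$$\frac d{ds}\big(\gamma a-A(0)\beta\big)=\zeta\big(A-\rho A(0)\big)e-2\sigma^2a$$
gives $\|\gamma a-A(0)\beta\|\lesssim s/\sqrt\gamma$. Since $A(0)=\sqrt\gamma\,I+O(1)$, both $\rho\beta$ and $A^*a$ equal $\sqrt\gamma\,a+O(s/\gamma+\gamma^{-1/2})$. Therefore
$$e+2\zeta\sqrt\gamma\,a=b\delta_1+O(s/\gamma+\gamma^{-1/2}).$$
For $\gamma=Cs$ with $C$ large, this forces $\|e\|+\sqrt\gamma\,\|a\|\gtrsim1$. Hence $\mathcal E(s)\gtrsim1/s$. ∎

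### D.4 Proof of Theorem 4.3

In this proof write $b=\|\beta_*\|$, $\hat\beta=\beta_*/b$ and $\kappa=\gamma^{1/25}+\varepsilon$. Note that $\kappa\log(1/\gamma)\to0$. Constants may depend on $\tau_1$.

**The reference trajectory.** Let $\Theta(0)=0$ and
$$\dot\Theta=\zeta(b-\lambda),\qquad\lambda=\zeta\sqrt\gamma\cosh\Theta\sinh\Theta,\qquad Y=\frac{\zeta\sqrt\gamma}{4b}e^{2\Theta},$$
as functions of $\tau$. Then $0\le\lambda<b$, $\Theta$ is increasing, and $\lambda=bY+O(\sqrt\gamma)$. In particular $e^\Theta\lesssim\gamma^{-1/4}$. The function $1/Y$ solves the linear equation
$$(1/Y)'=-2\zeta b\big((1+O(\sqrt\gamma))/Y-1\big),\qquad1/Y(0)=e^{2\zeta b\tau_*}.$$
So, uniformly for $\tau\le\tau_*+\tau_1$,
$$Y=\frac{1+o(1)}{1+e^{-2\zeta b(\tau-\tau_*)}},\qquad\int_0^{\tau_*+\tau_1}Y\lesssim1 .\tag{20}$$

A subscript $t$ on $\Theta$, $\lambda$ or $Y$ denotes its value at $\tau=\eta t/\sqrt{md}$. We compare
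$$Z_t=(Q_-v_t,\ W_t-W^0)\qquad\text{with}\qquad\bar Z_t=(\cosh\Theta_t\;v^0,\ \sinh\Theta_t\;v^0\hat\beta^\top)$$
in Euclidean norm. Define the nondecreasing quantities
$$E_t=\max_{j\le t}\frac{\|Z_j-\bar Z_j\|}{\sqrt m\,e^{\Theta_j}},\qquad\kappa_t=Y_tE_t+\kappa .$$
We argue by induction, assuming that $E\le1$, $\|z\|\le1$ and $\|f-y\|_n\le5$ up to time $t$. These hold at $t=0$. They imply $\|U-U^0\|_F\lesssim\gamma^{1/4}$. By Lemma A.2 with $\varrho=\gamma^{1/5}$, we have $\|B_u-B_{u_r^0}\|\lesssim\kappa$ whenever $\|u-u_r^0\|\lesssim\gamma^{1/4}$.

**Step 1: the output.** Let $\Phi=[\phi(u_r^{0\top}\cdot)]_{r\le p}$. Then
$$f_t-\Phi z_t=\frac1{\sqrt{md}}\sum_rv_rG_r(w_r-w_r^0),$$
where $G_r$ is the average of the operator $k\mapsto\phi'(u^\top x)\,k^\top x$ over $u\in[u_r^0,u_r]$. It has norm $O(1)$.

Note that $\|Q_+v\|=\sqrt{m/2}\,\|z\|$. Replacing $(v,W-W^0)$ by $\bar Z_t$ in the sum therefore changes it by $O(Y_tE_t+\gamma^{1/4})$. The result is $(\lambda_t/\zeta)\frac1m\sum_rG_r\hat\beta$. By Lemma A.3(a) and (d), $\frac1m\sum_rG_r\hat\beta=\zeta\hat\beta^\top x+O(\kappa)$. Hence
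$$f_t=\Phi z_t+\lambda_t\hat\beta^\top x+O(\kappa_t).\tag{21}$$

**Step 2: the symmetric output weights stay small.** Let $\Phi^\circ=[\phi(u_r^{0\top}\cdot)-\vartheta]_{r\le p}$. Lemma A.3(b) and (d) give
$$\|\Phi^\circ\|\lesssim1,\qquad\|\Phi z\|_n\ge\|(I-\Pi)\Xi z\|_n\ge\tfrac\sigma2\|z\|\quad\text{for all }z.$$
For $F\in\{1,y,\hat\beta^\top x\}$, each coordinate of $\Phi^{\circ*}F$ has mean $\langle q-\vartheta,F\rangle_n=O(d^{-1/2})$. Its variance is $O(1/d)$ by the Poincaré inequality. So $\|\Phi^{\circ*}F\|\lesssim\sqrt\gamma$ with high probability.

Put $z_*=\bar y\mathbf 1/(\vartheta p)$ if $\vartheta\ne0$, and $z_*=0$ otherwise. Then $\|z_*\|\lesssim m^{-1/2}$, and
$$y-\lambda_t\hat\beta^\top x=\Phi z_*+F_t+O(\kappa),\qquad\|\Phi^*F_t\|\lesssim\sqrt\gamma .$$
Here $F_t$ is $y-\lambda_t\hat\beta^\top x$, with its sample mean removed if $\vartheta\neq0$.

The GD update of $z$ is $z_{t+1}=z_t+\frac{2\eta}m[\Phi^*(y-f_t)+O(\|U-U^0\|_F)]$. By (21), the vector $z'=z-z_*$ satisfies
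$$z'_{t+1}=z'_t-\tfrac{2\eta}m\big[\Phi^*(\Phi z'_t+e_1)+e_2\big],\qquad\|e_1\|_n+\|e_2\|\lesssim\kappa_t .$$
Since $\frac{2\eta}m\|\Phi\|^2=O(\eta)$ is small, expanding the square and using the lower bound on $\Phi$ gives
$$\|z'_{t+1}\|^2\le(1-c\eta/m)\|z'_t\|^2+C(\eta/m)\kappa_t^2.$$
Thus $\|z_j\|\lesssim\kappa_t$ for all $j\le t+1$.

**Step 3: all neurons see the same gradient.** The map $\theta\mapsto f_\theta-\vartheta S(\theta)$ has derivative of norm $O(m^{-1/2}+\|v\|/\sqrt{md})=O(m^{-1/2})$ along the trajectory. If $\vartheta\ne0$, Lemma B.2 gives $\langle f_t,1\rangle_n=\bar y_t+O(m^{-1/2})$. Since $\Phi z=\vartheta S+\Phi^\circ z$, in both cases (21) becomes
$$f_t=\bar y_t+\lambda_t\hat\beta^\top x+O(\kappa_t).\tag{22}$$
For every $F\in\mathcal H$,
$$\frac1n\sum_iF(x_i)\phi'(u^\top x_i)x_i=\frac\zeta n\sum_iF(x_i)x_i+\mu\langle F,1\rangle_nu+B_u^*F .$$
Take $F=y-f_t$. Apply (22), (F1), and Lemma A.3(c) for the functions $1$, $y$ and $\hat\beta^\top x$. For every $u$ within $O(\gamma^{1/4})$ of some $u_r^0$, the vector above equals
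$$\dot\Theta_t\hat\beta+O(\kappa'_t),\qquad\kappa'_t=\kappa_t+|\mu|(1-\eta\vartheta^2)^t .\tag{23}$$

**Step 4: the relative error stays small.** Let $\mathsf h=\eta/\sqrt{md}$. The increment of $w_r$ is $\mathsf hv_r$ times the vector (23) at $u_r$. The increment of $v_r-v_{r+p}$ is $\mathsf h(w_r-w_{r+p})^\top$ times the average of that vector over $[u_{r+p},u_r]$.

Define the linear map $\mathcal M(v,\Delta)=(Q_-\Delta\hat\beta,\ v\hat\beta^\top)$, which has norm at most one. Using Step 2 to bound $Q_+v$, we get
$$Z_{t+1}=(I+\mathsf h\dot\Theta_t\mathcal M)Z_t+O(\mathsf h\kappa'_t\sqrt m\,e^{\Theta_t}).$$
The reference $\bar Z_t$ satisfies the same recursion with error $O(\mathsf h^2\sqrt m\,e^{\Theta_t})$. Moreover $1+\mathsf h\dot\Theta_t\le e^{\Theta_{t+1}-\Theta_t}(1+O(\mathsf h^2))$, so the normalization in $E_t$ absorbs the growth. Therefore
$$E_{t+1}\le E_t+C\mathsf h\big(Y_tE_t+\kappa+|\mu|(1-\eta\vartheta^2)^t\big).$$
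By Assumption 4.1, either $\mu=0$ or $\vartheta\ne0$. So the last term sums to $O((md)^{-1/2})$. By (20), $\sum_t\mathsf hY_t\lesssim1$. Gronwall's inequality gives $E_{t+1}\lesssim\kappa\log(1/\gamma)=o(1)$.

Step 2 gives $\|z_{t+1}\|=o(1)$. Then (21) and (22) hold at time $t+1$, and they give $\|f_{t+1}-y\|_n\le5$. This closes the induction.

The theorem follows from (20) and (22). On fresh inputs, (21) and $\|\Phi^\circ\|\lesssim1$ hold by the same proofs. Combining them with $\|z_t\|=o(1)$ and $\vartheta S(\theta_t)=\bar y_t+o(1)$ gives the same conclusion. ∎

### D.5 Proof of Corollary 4.4

If $m/d\to\infty$, apply Corollary 3.2. Otherwise pass to a subsequence along which $m/d\to\gamma\in[0,\infty)$.

If $\gamma>0$, Theorem 4.1 and (15) show that $\operatorname{NL}(f_t)$ has a positive limit at a sufficiently small fixed value of $\eta t/d$. By (5), $\operatorname{NL}(f_t^{\rm lin})\to0$ at that time.

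If $\gamma=0$, take the step nearest to $\tau=\tau_*$, for which $\eta t/d\to0$. By Theorem 4.3 and (5), $\|f_t-f_t^{\rm lin}\|_n\to b/2$.

In either case the two models do not agree. ∎
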